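\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\nvalue}{\mbox{\sc NValue}\xspace}
\newcommand{\atmost}{\mbox{\sc AtMostNValue}\xspace}
\newcommand{\atleast}{\mbox{\sc AtLeastNValue}\xspace}
\newcommand{\alldiff}{\mbox{\sc All-Different}\xspace}
\newcommand{\lo}{\mathit{card}_{\downarrow}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\spnewtheorem*{myexample}{Running Example}{\bf}{\it}

\begin{document}

\title{Clausal decompositions of the \atmost constraint:
a smaller one for fixed $N$, and two lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bound consistency on \atmost, with $n$ variables over $d$ values, can
be enforced by a decomposition with a clause for every variable and
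every interval of values. We ask whether these $\Theta(nd^2)$ clauses
are needed. They are not when the bound $N$ is a constant, or ranges
over $O(\sqrt d)$ consecutive values. For this case we give a CNF
decomposition of size $O(nd^{3/2})$ on which unit propagation enforces
range consistency. We also prove two lower bounds for arbitrary CNF
decompositions. Propagating the number of values used in every prefix
$[1,u]$ takes size $\Omega(ndK/\log(nd))$, where
$4\le K\le\min(n,d)$ is the largest value of $N$. If $N$ ranges over
$[1,d]$ and $n\ge d^{60}$, enforcing bound consistency on \atmost or
\nvalue takes size $\Omega(nd^{3/2}/\log^3 n)$.
\end{abstract}

\section{Introduction}

Many models need to count the different rooms, frequencies or machines
that a solution uses. The global \nvalue constraint makes this count
equal to a variable $N$ \cite{pachet}, and \atmost requires it to be
at most $N$. Domain consistency is NP-hard for both, so solvers settle
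for weaker properties such as bound consistency
\cite{beldiceanu,filtering}.

Bessiere, Katsirelos, Narodytska, Quimper and Walsh showed that no
dedicated propagator is required for this \cite{nvalue}. They
decompose \atmost into a ``pyramid'' of counters, one for each interval
of values. A clause links every variable to every interval, so the
decomposition takes $O(nd^2)$ space, and $O(nd^2)$ time down a branch
of the search tree. We know of no better published bound for a
decomposition into clauses. The revised version of their paper
identifies space as the main drawback, and notes that it proves only
upper bounds \cite{nvaluecp}.

The pyramid computes more than it is asked to. It finds the best lower
bound on the number of values used in every prefix $[1,u]$, even when
the constraint is too loose to prune anything. It also treats $N$ as a
variable, although $N$ is a constant in all the experiments of
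\cite{nvalue}. How much of the $nd^2$ is due to this generality?

We show that a factor of at least $\sqrt d$ is. Let $N$ initially range
over $[K-\Delta,K]$, with $K\le\min(n,d)$. We give a CNF decomposition
of size
\[
O\bigl(nd\,(\Delta+\sqrt K\log(2d/K))\bigr)
\;\subseteq\; O\bigl(nd\,(\Delta+\sqrt d)\bigr)
\]
that enforces range consistency, within the same time bound down a
branch. The idea is that, when pruning is possible, the short intervals
alone determine every prefix count to within about $\sqrt d$. The long
intervals can then be counted modulo a number of this size.

We then prove two lower bounds, with no assumption on the form of the
clauses. Any CNF that propagates prefix counts as the pyramid does has
size $\Omega(ndK/\log(nd))$, for $K\ge4$. When $K=\Theta(d)$, the
$nd^2$ clauses of \cite{nvalue} are therefore nearly optimal for what
the pyramid computes. Finally, when $N$ ranges over $[1,d]$ and
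$n\ge d^{60}$, bound consistency itself needs size
$\Omega(nd^{3/2}/\log^3 n)$. This last bound concerns a wider range of
$N$ than our $O(nd^{3/2})$ construction, so the two do not form a
matching pair.

\section{Background}

The variables $X_1,\ldots,X_n$ take values in $[1,d]$. The \emph{range}
of a variable is the interval from its current minimum to its current
maximum. $\atmost([X_1,\ldots,X_n],N)$ holds iff the $X_i$ use at most
$N$ different values, and \nvalue holds iff they use exactly $N$. The
initial domain of $N$ is $[K-\Delta,K]$. We assume $K\le\min(n,d)$,
since no more values than this can be used. Logarithms are to base 2.

A \emph{bound support} is a solution in which every variable lies in
its range. A constraint is \emph{range consistent} (RC) iff every value
in every domain belongs to a bound support. It is \emph{bound
consistent} (BC) iff this holds for the least and greatest value of
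each domain. Thus RC implies BC.

We represent an integer variable $Y$ by \emph{bound literals} $Y\le v$
and their negations, with the clauses $Y\le v\rightarrow Y\le v+1$.
Literals decided by the initial domain are constants. The $X_i$ and $N$
also have literals $Y=v$, with the clauses for
$Y=v\leftrightarrow(Y\ge v\wedge Y\le v)$ \cite{lazy}. A
\emph{decomposition} is a CNF that contains these clauses and whose
models, restricted to the $X_i$ and $N$, are the solutions of the
constraint. Its \emph{size} is the number of occurrences of literals.
It \emph{enforces} RC (or BC) iff unit propagation, started from any
domains, either finds a conflict or leaves the constraint RC (or BC).
By a \emph{fixed point} we always mean one without conflict. Down a
whole branch, unit propagation takes time linear in the size.

\section{\atmost constraint}\label{sec:upper}

Let $\lo$ be the least number of values used by an assignment within
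the current ranges. Let $p(t)$ be the greatest number of pairwise
disjoint ranges of the $X_i$ inside $[1,t]$, and $s(t)$ the greatest
number inside $[t+1,d]$. We use a classical fact: the least number of
points meeting all intervals of a finite family equals the greatest
number of pairwise disjoint intervals in it. In particular $\lo=p(d)$.
The following criterion is the basis of the known propagators.

\begin{lemma}[after \cite{beldiceanu,filtering}]\label{lem:support}
\atmost is RC if $\lo\le\min(N)$ and $p(v-1)+1+s(v)\le\max(N)$ for every
value $v$ in the domain of some $X_i$. In particular, it is RC if
$\lo<\min(N)$.
\end{lemma}
\myproof
The first condition gives each value of $N$ a bound support. A range
that avoids $v$ lies in $[1,v-1]$ or in $[v+1,d]$. So $v$ and
$p(v-1)+s(v)$ further points meet all the ranges, which gives a bound
support for $X_i=v$. For the last claim, note that
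$p(v-1)+s(v)\le\lo$.
\myqed

\subsection{Short intervals}

We begin with the bottom $L$ layers of the pyramid. Counters
$C_t\in[0,K]$ give the number of values used in $[1,t]$, with $C_0=0$.
For each interval $[l,u]$ of at most $L$ values, a Boolean $U_{lu}$
says that the interval contains a used value. We post the following
for all $i$, all such intervals, $1\le t\le d$ and $0\le k\le K$:
\begin{align}
& C_{t-1}\ge k\rightarrow C_t\ge k, \qquad
  C_d\ge k\rightarrow N\ge k \label{eq:mono}\\
& X_i\ge l\wedge X_i\le u\rightarrow U_{lu}, \qquad
  X_i=t\rightarrow U_{tt} \label{eq:short}\\
& U_{lu}\wedge C_{l-1}\ge k\rightarrow C_u\ge k+1 \label{eq:step}
\end{align}
These clauses already form a decomposition. They hold under the stated
meanings, and they force the counters to increase at every used value.
Their size is $O(ndL+dLK)=O(ndL)$. However, they do not enforce BC.

\begin{myexample}
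Let $N=5$ and $L=2$, and take the following domains:
$$
{\scriptsize
\begin{array}{c|cccccccc}
 & 1&2&3&4&5&6&7&8\\ \hline
X_1&\ast&&&&&&&\\
X_2&&\ast&&&&&&\\
X_3&&&\ast&\ast&\ast&&&\\
X_4&&&&&&&\ast&\\
X_5&&&&&&&&\ast\\
X_6&&&&&&\ast&\ast&\ast
\end{array}}
$$
The first five variables use five values, none of them 6, so $X_6=6$
has no bound support. Clauses \eqref{eq:mono} to \eqref{eq:step} miss
this because the range of $X_3$ is too long. They give only
$C_1\in[1,2]$, $C_2,\ldots,C_6\in[2,3]$, $C_7\in[3,4]$ and
$C_8\in[4,5]$.
\end{myexample}

\subsection{Counting modulo $m$}

In the example each counter has two values left, so it is determined by
its parity. We exploit this in general. Fix a modulus $m$, and let $r$
range over the residues modulo $m$. We introduce Booleans with the
following meanings:
\begin{center}
\begin{tabular}{l@{\quad}l}
$Y_{tk}$ & $t$ is used and $C_t=k$ \quad ($1\le t\le d$, $1\le k\le K$)\\
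$V_{tr}$ & $t$ is used and $C_t\equiv r$ \quad ($1\le t\le d$)\\
$R_{tr}$ & $C_t\equiv r$ \quad ($0\le t\le d$)\\
$F_{itr}$ & $X_i\le t$ and $C_t\equiv r$ \quad ($0\le t\le d$)\\
$G_{itr}$ & $X_i>t$ and $C_t\equiv r$ \quad ($0\le t\le d$)
\end{tabular}
\end{center}
We post the following clauses wherever the indices are defined:
\begin{align}
& Y_{tk}\rightarrow C_{t-1}<k,\qquad Y_{tk}\rightarrow C_t\ge k,\qquad
  V_{tr}\rightarrow\textstyle\bigvee_{k\equiv r}Y_{tk} \label{eq:rank}\\
& C_t\ge k\wedge C_t\le k\rightarrow R_{t(k\bmod m)} \label{eq:res}\\
& F_{itr}\rightarrow X_i\le t,\qquad
  F_{itr}\rightarrow F_{i(t-1)r}\vee V_{tr} \label{eq:fchain}\\
& X_i\le t\wedge R_{tr}\rightarrow F_{itr} \label{eq:fend}\\
& G_{itr}\rightarrow X_i>t,\qquad
  G_{itr}\rightarrow G_{i(t+1)r}\vee V_{(t+1)(r+1)} \label{eq:gchain}\\
& X_i>t\wedge R_{tr}\rightarrow G_{itr} \label{eq:gend}
\end{align}
These hold under the stated meanings. For \eqref{eq:fchain}, if
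$X_i\le t$ and $t$ is unused, then $X_i\le t-1$ and $C_{t-1}=C_t$. For
\eqref{eq:gchain}, either $t+1$ is used and $C_{t+1}=C_t+1$, or it is
unused, $X_i>t+1$ and $C_{t+1}=C_t$. So we still have a decomposition.
The new clauses have size $O(dK+ndm)=O(ndm)$.

\begin{myexample}
Take $m=2$. For $t=3,4,5$ we know $C_{t-1}\ge2$ and $C_t\le3$, so
\eqref{eq:rank} makes $Y_{t2}$, $Y_{t4}$ and then $V_{t0}$ false. As
$X_3\ge3$, \eqref{eq:fchain} makes $F_{320}$, $F_{330}$, $F_{340}$ and
$F_{350}$ false in turn. As $X_3\le5$, \eqref{eq:fend} makes $R_{50}$
false, and \eqref{eq:res} gives $C_5=3$. Now $C_6\le3$, so $U_{66}$ is
false and 6 is removed from $X_6$.
\end{myexample}

Call a fixed point \emph{narrow} iff $\max(C_t)-\min(C_t)<m$ for all
$t$. The next lemma shows that narrow bounds are in fact exact.

\begin{lemma}\label{lem:narrow}
At a narrow fixed point of \eqref{eq:mono} to \eqref{eq:gend}, we have
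$\min(C_t)\ge p(t)$ and $\max(C_t)\le\max(N)-s(t)$ for all $t$, and
\atmost is RC.
\end{lemma}
\myproof
By \eqref{eq:mono}, both bounds of $C_t$ are non-decreasing in $t$.

Suppose $\min(C_u)<p(u)$, with $u$ least. Then $u\ge1$ and
\[
p(u-1)\le\min(C_{u-1})\le\min(C_u)<p(u)\le p(u-1)+1 .
\]
Let $k=\min(C_u)=p(u)-1$ and $r=k\bmod m$. As $p(u)>p(u-1)$, some $X_i$
has a range $[l,u]$ with $p(l-1)\ge k$. Take any $w\in[l,u]$. By the
choice of $u$ we have $\min(C_{w-1})\ge k$, and by narrowness
$\max(C_w)<k+m$. So \eqref{eq:rank} makes $Y_{wk'}$ false for $k'\le k$
and for $k'\ge k+m$, and hence makes $V_{wr}$ false. Since $X_i\ge l$,
\eqref{eq:fchain} makes $F_{i(l-1)r},\ldots,F_{iur}$ false. Since
$X_i\le u$, \eqref{eq:fend} makes $R_{ur}$ false. Then \eqref{eq:res}
forces $C_u>k$, a contradiction.

Suppose next that $\max(C_t)>\max(N)-s(t)$, with $t$ greatest. Then
$t<d$ by \eqref{eq:mono}, and
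\[
\max(C_t)\le\max(C_{t+1})\le\max(N)-s(t+1)\le\max(N)-s(t)+1 .
\]
So equality holds throughout. Let $k=\max(C_t)$ and $r=k\bmod m$. As
$s(t)>s(t+1)$, some $X_i$ has a range $[t+1,u]$ with $s(u)\ge s(t)-1$.
Take any $w\in[t+1,u]$. By the choice of $t$ we have $\max(C_w)\le k$,
and by narrowness $\min(C_{w-1})\ge k+1-m$. So \eqref{eq:rank} makes
$V_{w(r+1)}$ false. Then \eqref{eq:gchain} makes
$G_{iur},\ldots,G_{itr}$ false, \eqref{eq:gend} makes $R_{tr}$ false,
and \eqref{eq:res} forces $C_t<k$. This is again a contradiction.

It follows that $\min(N)\ge\min(C_d)\ge\lo$. If
$p(v-1)+1+s(v)>\max(N)$, then $\max(C_v)\le\min(C_{v-1})$. In that case
\eqref{eq:step} makes $U_{vv}$ false, and \eqref{eq:short} removes $v$
from every $X_i$. Lemma~\ref{lem:support} now gives RC.
\myqed

It remains to choose $m$ so that the fixed point is narrow whenever
there is something to prune.

\begin{theorem}\label{thm:main}
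With $L=\lceil\sqrt d\rceil$ and $m=\Delta+\lfloor d/L\rfloor+2$, clauses
\eqref{eq:mono} to \eqref{eq:gend} enforce RC on \atmost. Their size,
and the time to propagate them down a branch, are
$O(nd(\Delta+\sqrt d))$.
\end{theorem}
\myproof
Consider a fixed point. If $\lo<K-\Delta$, the constraint is RC by
Lemma~\ref{lem:support}. Otherwise choose $K-\Delta$ pairwise disjoint
ranges, and fix $t$. At most $\lfloor d/L\rfloor$ of them have more than
$L$ values, and at most one contains both $t$ and $t+1$. Of the rest,
let $y$ lie in $[1,t]$ and $z$ in $[t+1,d]$. Each of these makes its
$U_{lu}$ true. By \eqref{eq:mono} and \eqref{eq:step}, $\min(C_t)\ge y$
and $\max(C_t)\le K-z$. Therefore
\[
\max(C_t)-\min(C_t)\le K-y-z\le\Delta+\lfloor d/L\rfloor+1<m ,
\]
and Lemma~\ref{lem:narrow} applies. The size is $O(nd(L+m))$.
\myqed

\section{Smaller decompositions for small $K$}\label{sec:small}

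When $K$ is much less than $d$ we can do better. First, with $L=1$ and
$m=K+1$ every fixed point is narrow. This enforces RC with size
$O(ndK)$, whatever $\Delta$ is.

To replace $K$ by roughly $\sqrt K$, we count exactly inside blocks that
hold few ranges. Let $h=\lceil\sqrt K\rceil$ and
$J=\lceil\log(d/K)\rceil$. For each level $j\in[0,J]$, cut $[1,d]$ into
consecutive \emph{blocks} of $2^jh$ values, the last possibly shorter.
Each block $[a,b]$ has its own Booleans $H_{tc}$ and $Z_{ic}$, for
$1\le c\le h$. They say that at least $c$ values are used in $[a,t]$
and in $[a,X_i]$ respectively. We take $H_{t0}$ to be true, and post:
\begin{align}
& X_i>t\wedge H_{t(c-1)}\rightarrow Z_{ic} && a-1\le t<b \label{eq:b1}\\
& Z_{ic}\wedge X_i\le t\rightarrow H_{tc} && a\le t\le b \label{eq:b2}\\
& H_{bc}\wedge C_{a-1}\ge k\rightarrow C_b\ge k+c && 0\le k\le K \label{eq:b3}
\end{align}
These clauses also hold under the stated meanings.

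\begin{theorem}\label{thm:small}
With $L=1$ and $m=\Delta+2h(J+1)+1$, clauses \eqref{eq:mono} to
\eqref{eq:b3} enforce RC on \atmost. Their size, and the time to
propagate them down a branch, are $O(nd(\Delta+\sqrt K\log(2d/K)))$.
\end{theorem}
\myproof
Suppose a block $[a,b]$ contains $c$ disjoint ranges, with
$1\le c\le h$. Applying \eqref{eq:b1} and \eqref{eq:b2} to them from
left to right makes $H_{bc}$ true. Then \eqref{eq:b3} propagates
$C_b\ge C_{a-1}+c$ in both directions.

As in Theorem~\ref{thm:main}, we may choose $K-\Delta$ disjoint ranges
and fix $t$. Start from the blocks of level $J$. While a block of
positive level contains more than $h$ chosen ranges, or contains both
$t$ and $t+1$, replace it by its at most two blocks of the next level
down. Finally discard the block of level 0 containing both $t$ and
$t+1$, if one is present. The remaining blocks are disjoint. Each lies
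in $[1,t]$ or in $[t+1,d]$, and contains at most $h$ chosen ranges.

We count the chosen ranges that lie in no remaining block. At most
$K/h\le h$ cross a boundary of level $J$. At each positive level we
split at most $h+1$ blocks, losing at most one range for each. The
discarded block holds at most $h$ ranges. The total is at most
$2h+J(h+1)\le2h(J+1)$. Hence
$\max(C_t)-\min(C_t)\le\Delta+2h(J+1)<m$, and Lemma~\ref{lem:narrow}
applies.

At each level, \eqref{eq:b1} and \eqref{eq:b2} have size $O(ndh)$, and
\eqref{eq:b3} has size $O(dK)$. The total is $O(nd(h(J+1)+m))$.
\myqed

\section{Lower bounds}

We first restate unit propagation as a system of \emph{rules}
$g\wedge g'\rightarrow f$ over \emph{atoms}. The atoms include the
literals and a constant $\top$. For each clause
$\ell_1\vee\dots\vee\ell_w$, we add atoms for the prefixes and suffixes
of $\neg\ell_1\wedge\dots\wedge\neg\ell_w$, with rules that build them
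one literal at a time. A further rule derives $\ell_j$ from the prefix
before it and the suffix after it. Finally, each bound literal of each
$X_i$ gets a copy, called an \emph{input atom}. A rule derives the
literal from its copy, and no rule derives an input atom. Let $S$ be
the total number of atoms and rules. It is linear in the size of the
decomposition.

Let $\rho$ give a range to each $X_i$. We write $\cl(\rho)$ for the
closure under the rules of $\top$ and the input atoms that hold
throughout $\rho$. It contains every literal that unit propagation sets
from $\rho$, when $N$ has its initial domain. An assignment $x$ is a
special case of $\rho$. If $x$ lies within $\rho$, then
$\cl(\rho)\subseteq\cl(x)$. The literals in $\cl(x)$ are true in every
model that extends $x$.

\subsection{Prefix counts}

A decomposition of \atmost \emph{maintains prefix counts} iff it has
literals $C_u\ge k$ with two properties. First, each solution extends
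to a model in which $C_u\ge k$ is true exactly when at least $k$ values
of $[1,u]$ are used. Second, from any ranges that admit a solution,
unit propagation sets $C_u\ge p(u)$ for every $u$. The pyramid variables
$M_{1u}$ of \cite{nvalue} behave in this way. By Lemma~\ref{lem:narrow},
so does the decomposition of size $O(ndK)$ in Section~\ref{sec:small}.
The next bound is therefore tight up to the logarithm.

\begin{theorem}\label{thm:prefix}
For $4\le K\le\min(n,d)$ and any $\Delta$, every decomposition of
\atmost that maintains prefix counts has size $\Omega(ndK/\log(nd))$.
\end{theorem}
\myproof
Call the last $q=\lfloor n/2\rfloor$ variables \emph{special}. Consider
triples $(k,u,i)$ with $2\le k\le K/2$, $d/2\le u<d$ and $X_i$ special.
Let $\rho_{kui}$ fix $X_j=j$ for $j<k$, give $X_i$ the range $[k,u]$,
and leave the other variables free. Then $\cl(\rho_{kui})$ contains
$C_u\ge k$.

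Let $A_{ku}$ be the set of $2^q$ assignments with $X_j=j$ for $j<k$,
each special variable in $\{k-1,u+1\}$, and all other variables equal
to 1. These are solutions that use only $k-1$ values of $[1,u]$. For an
atom $g$, let $A_{ku}(g)$ be the set of $x\in A_{ku}$ with
$g\notin\cl(x)$. While some $A_{ku}(g)$ is non-empty and has fewer than
$2^q/(2S)$ elements, delete these elements from $A_{ku}$. Each atom
causes at most one deletion, so more than $2^{q-1}$ assignments remain.
Now at most $\log(2S)$ special variables are constant on any non-empty
$A_{ku}(g)$.

Fix a triple, and call $g$ \emph{one-sided} iff $X_i$ takes at most one
value on $A_{ku}(g)$. The input atoms of $\rho_{kui}$ and $\top$ are
one-sided. The literal $C_u\ge k$ is not, as it fails on all of
$A_{ku}$. Take the first rule $g\wedge g'\rightarrow f$ in a derivation
from $\rho_{kui}$ whose conclusion is not one-sided, and charge the
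triple to it. We have $A_{ku}(f)\subseteq A_{ku}(g)\cup A_{ku}(g')$. So
$A_{ku}(g)$ and $A_{ku}(g')$ are non-empty, and $X_i$ has
\emph{different} constant values on them.

Say that $(k',u')$ is \emph{above} $(k,u)$ iff $k'>k$, or $k'=k$ and
$u'<u$. This is a total order. If $(k',u')$ is above $(k,u)$, then
$k'-1$ or $u'+1$ lies in $[k,u]$. Any $x\in A_{k'u'}$ that gives $X_i$
this value lies within $\rho_{kui}$, so $g,g'\in\cl(x)$. Hence $X_i$
takes at most one value on $A_{k'u'}(g)\cup A_{k'u'}(g')$.

This has two consequences. First, two triples with the same $i$ are
never charged to the same rule. Second, let $(k',u')$ be the highest
pair charged to a rule $g\wedge g'\rightarrow f$. Then every $X_i$
charged to this rule is constant on the non-empty set $A_{k'u'}(g)$.
Each rule is therefore charged at most $\log(2S)$ times. There are
$\Omega(ndK)$ triples, so $S\log(2S)=\Omega(ndK)$.
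\myqed

\subsection{Unrestricted $N$}

We now ask only for BC, but let $N$ range over $[1,d]$. We need many
intervals, each of which is at some stage essential to the lower bound
on $N$.

\begin{lemma}\label{lem:targets}
For large $d$, there is a sequence $\mathcal P_1,\mathcal P_2,\ldots$
of partitions of $[1,d]$ into intervals of at most $\sqrt d$ values,
with $\Omega(d^{3/2})$ of these intervals marked as \emph{targets},
such that the following holds. Each partition contains $\{1\}$ and
$\{d\}$, which are not targets. For each target $T\in\mathcal P_e$,
some set $W_T$ of $|\mathcal P_e|-1$ values misses $T$, meets all other
intervals of $\mathcal P_e$, and meets all intervals of the earlier
partitions.
\end{lemma}
\myproof
Let $b=\lfloor\sqrt d/2\rfloor$. List the $b^2\le d/4$ pairs
$(\beta,\alpha)$ with $b<\beta\le2b$ and $0\le\alpha<b$, in
non-increasing order of $\beta$. The $e$th pair defines $\mathcal P_e$.
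The first $e$ and last $e$ values are singletons. The middle part
$[e+1,d-e]$ is cut into pieces after every value congruent to $\alpha$
modulo $\beta$. All pieces but the first and last have $\beta$ values,
and these are the targets. Each partition has at least $d/(4b)-2$
targets, and different pairs give different targets.

Let $W_T$ consist of the first $e$ and last $e$ values, the last value
of each piece left of $T$, and the first value of each piece right of
$T$. Then $T$ is the only interval of at least $\beta$ values that
$W_T$ misses. So $W_T$ meets every earlier target. Every other interval
of an earlier partition contains one of the first $e$ or last $e$
values.
\myqed

The idea of the next proof is to let each variable try each interval on
its own, and to collect the atoms that many variables can derive. An
atom that is derived mainly from one target is charged to that target.
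If a target $T$ is charged little, then what many variables derive from
$T$ can also be derived by placing a few variables outside $T$.
Propagation then cannot show that a value of $T$ is needed.

\begin{theorem}\label{thm:free}
Let $N$ have initial domain $[1,d]$, and let $n\ge d^{60}$. Every
decomposition that enforces BC on \atmost, or on \nvalue, has size
$\Omega(nd^{3/2}/\log^3n)$.
\end{theorem}
\myproof
Let $d$ be large, and suppose $S\le\varepsilon nd^{3/2}/\log^3n$ for a
small constant $\varepsilon>0$. Put
\[
\kappa=\lceil3\log n\rceil,\quad \sigma=6d\kappa,\quad
a=\sigma(d^2+1),\quad \gamma=a\sigma^2(2a+1),\quad
\theta=4\kappa\gamma^3 .
\]
Thus $\theta=O(d^{24}\log^{13}n)$. Let $\eta=1+1/2+\dots+1/n$.

\smallskip\noindent\emph{The process.}
We open the partitions of Lemma~\ref{lem:targets} one at a time,
starting with $\mathcal P_1$. For each variable $i$ and each opened
interval $I$ we keep a set $D(i,I)$ of atoms. It starts as the set of
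input atoms of $X_i$ that hold throughout $I$. We also keep a set $B$,
which starts as $\{\top\}$. The following notions are updated after
every step.
\begin{itemize}
\item The \emph{pool} $P(g)$ is the set of $i$ with $g\in D(i,I)$ for
some $I$. For a target $T$, $P_T(g)$ is the set of $i$ with
$g\in D(i,I)$ for some $I\ne T$. The \emph{rank} $r(i,g)$ is the size
of $P(g)$ just after $i$ joined it.
\item $T$ \emph{owns} $g$ from the first moment at which
$|P_T(g)|<|P(g)|/3$ onwards. $\Prem(T)$ is the set of premises of the
rules whose conclusion $T$ owns.
\item The \emph{load} of $i$ is the sum of $1/r(i,g)$ over all $g$ with
$i\in P(g)$. Its \emph{$T$-load} is the part of this sum with
$g\in\Prem(T)$. A variable is \emph{frozen} iff its load exceeds $d^2$.
It is \emph{heavy for $T$} iff its $T$-load exceeds $1/(6\kappa)$.
\item An opened target is \emph{live} while at most $n/4$ variables are
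heavy for it. A variable is \emph{eligible for $I$} unless $I$ is a
live target for which it is heavy.
\end{itemize}
We apply two kinds of step for as long as possible.
\begin{description}
\item[Derive.] If $i$ is not frozen and a rule has both premises in
$B\cup D(i,I)$, add its conclusion to $D(i,I)$.
\item[Promote.] If $g\in D(i,I)$ for at least $\theta$ variables $i$
eligible for $I$, add $g$ to $B$. We say that $g$ is promoted
\emph{through} $I$.
\end{description}
When neither step adds anything, we stop if a target is live or no
partition remains. Otherwise we open the next partition.

Each atom contributes at most $\eta$ to the sum of all loads, so at most
$S\eta/d^2\le n/4$ variables are frozen. An input atom of $X_i$ lies in
$D(i,\{1\})$ or $D(i,\{d\})$ from the start. Its pool is always $\{i\}$,
and no target owns it. So only Derive steps increase loads, and no load
exceeds $d^2+1$. Each variable therefore has rank below $\sigma$ for at
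most $a$ atoms.

\smallskip\noindent\emph{Some target stays live.}
When $T$ comes to own $g$, more than two thirds of the variables in
$P(g)$ have $g\in D(i,T)$. They lie in $P_{T'}(g)$ for every other
target $T'$. So the pool must more than double before $g$ gets another
owner, and $g$ has at most $1+\log n$ owners. Hence
$\sum_T|\Prem(T)|\le2S(1+\log n)$. A target that is no longer live has
$\eta\,|\Prem(T)|\ge n/(24\kappa)$. For small $\varepsilon$, this cannot
hold for all $\Omega(d^{3/2})$ targets.

The process therefore stops with a live target $T$. It belongs to the
last opened partition $\mathcal P_e$, and has been live since it was
opened. Every opened interval other than $T$ meets $W_T$.

\smallskip\noindent\emph{Plans.}
We will find an assignment $x$ with values in $W_T$ and
$B\subseteq\cl(x)$. If $j\in P_T(g)$, then $g\in D(j,I)$ for some
$I\ne T$. For any $v\in I\cap W_T$, we call $X_j=v$ a \emph{witness}
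for $g$. At any moment, if $\cl(x)$ contains the current $B$ and $x$
satisfies a current witness for $g$, then $g\in\cl(x)$.

At any moment, let $\Fr(i)$ be the set of atoms in
$D(i,T)\cap\Prem(T)$ that $T$ does not own. Every atom of $D(i,T)$ that
$T$ owns is in the closure of $B\cup\Fr(i)$. Indeed, it was added by a
rule, and each premise of this rule is in $B$, is in $\Fr(i)$, or is an
owned atom that was added to $D(i,T)$ earlier.

Let $\Fr'(i)$ consist of the $g\in\Fr(i)$ with $|P(g)|<\sigma$. Suppose
that $i$ is not heavy for $T$. Since $r(i,g)\le|P(g)|\le3|P_T(g)|$ on
$\Fr(i)$, we have
\[
|\Fr'(i)|\le\frac{\sigma}{6\kappa}=d,
\qquad
\sum_{g\in\Fr'(i)}\frac1{|P_T(g)|}\le\frac3{6\kappa}\le1 .
\]
So the $j$th smallest of these sets $P_T(g)$ has at least $j$ elements.
We can thus choose greedily one witness for each atom of $\Fr'(i)$, all
on different variables. We call this a \emph{plan} of $i$. We fix one
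plan for each set $\Fr'(i)$ that occurs while $i$ is not heavy for $T$,
at its first occurrence. Plans of different variables count as
different plans.

An atom enters and leaves $\Fr'(i)$ at most once, and at most $a$ atoms
ever enter. So $i$ has at most $2a+1$ plans. If $j$ occurs in a plan of
$i$, then $i$ and $j$ both have rank below $\sigma$ for some atom. For a
given $j$, there are at most $a\sigma$ such $i$. Hence any set of at
most $\sigma$ variables meets at most $\gamma$ plans.

\smallskip\noindent\emph{A random assignment.}
Make each plan \emph{active} independently with probability
$1/(2\gamma)$. A variable that occurs in an active plan takes its value
from the first such plan. All other variables take independent uniform
values in $W_T$. We require two kinds of event.

(a) For each atom $g$ that ever has $|P_T(g)|\ge\sigma/3=2d\kappa$, fix
witnesses on $2d\kappa$ different variables at the first such moment.
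We require that $x$ satisfies one of them. The probability that
$\kappa$ or more active plans meet these variables is at most
$\gamma^\kappa(2\gamma)^{-\kappa}=2^{-\kappa}$. Otherwise, since a plan
has at most $d$ variables, at least $d\kappa$ of them take uniform
values. These all miss with probability at most
$(1-1/d)^{d\kappa}\le2^{-\kappa}$.

(b) For each atom promoted through $T$, take the plans of $\theta$
variables that justify the promotion, as at that moment. We require
that $x$ satisfies one of these plans entirely. This is trivial if one
is empty. Otherwise, let the neighbourhood of a plan consist of the at
most $\gamma$ plans that share a variable with it, itself included.
Greedily choose $\theta/\gamma^2=4\kappa\gamma$ of the $\theta$ plans
with disjoint neighbourhoods. Independently, each is the only active
plan in its neighbourhood with probability at least $1/(4\gamma)$. So
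the event fails with probability at most $2^{-\kappa}$.

As $3S2^{-\kappa}<1$, some $x$ meets all the requirements. We show that
$B\subseteq\cl(x)$ by induction on the promotions. Suppose $g$ is
promoted through some $I\ne T$, or is not owned by $T$ when promoted.
Then $|P_T(g)|\ge\theta/3\ge\sigma/3$, and (a) gives $g\in\cl(x)$.
Otherwise (b) gives a variable $i$ with $g\in D(i,T)$ and
$\Fr'(i)\subseteq\cl(x)$. Every other atom $g'$ of $\Fr(i)$ has
$|P_T(g')|\ge\sigma/3$, and lies in $\cl(x)$ by (a). As $g$ is in the
closure of $\Fr(i)$ and the earlier $B$, we again get $g\in\cl(x)$.

The assignment $x$ uses fewer than $|\mathcal P_e|$ values. Setting $N$
to their number gives a solution of either constraint. So the literal
$\ell$ that states $N\ge|\mathcal P_e|$ is not in $\cl(x)$, and hence
is not in $B$.

\smallskip\noindent\emph{Ranges on which propagation falls short.}
For each $I\in\mathcal P_e$, at least $n/2$ variables are eligible for
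$I$ and not frozen. Choose one of them, $i_I$, uniformly and
independently, and let
\[
E=B\cup\bigcup_{I\in\mathcal P_e}D(i_I,I).
\]
No promotion is possible, so an atom outside $B$ lies in $D(i_I,I)$
with probability at most $2\theta/n$. Consider three events: two of the
$i_I$ coincide; $\ell\in E$; or some rule has one premise in
$D(i_I,I)\setminus B$ and the other in $D(i_{I'},I')\setminus B$, with
$I\ne I'$. Their total probability is at most
\[
\frac{2d^2}{n}+\frac{2d\theta}{n}+Sd^2\Bigl(\frac{2\theta}{n}\Bigr)^2
=O\Bigl(\frac{d^{52}\log^{26}n}{n}\Bigr)<1 .
\]
Fix a choice that avoids all three. No Derive step adds anything, so
$E$ is closed under the rules. Let $\rho$ give each $X_{i_I}$ the range
$I$, and leave the other variables free. Then $\cl(\rho)\subseteq E$,
so unit propagation does not set $\ell$. But $\rho$ admits a solution
and has $\lo=|\mathcal P_e|$, so BC requires $\ell$. This is a
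contradiction.
\myqed

The proof uses only ranges that have at most $\sqrt d$ values or are all
of $[1,d]$. On such ranges, clauses \eqref{eq:mono} to \eqref{eq:step}
with $L=\lceil\sqrt d\rceil$ already raise $\min(N)$ to $\lo$, with size
$O(nd^{3/2})$. Under the assumptions of Theorem~\ref{thm:free}, the
bottom $\sqrt d$ layers of the pyramid are therefore optimal for this
task up to a factor of $O(\log^3 n)$. We have not tried to reduce the
exponent 60.

\section{Other related work}

Clauses linking every variable to every interval also appear in the
decompositions of \alldiff and the global cardinality constraint
\cite{alldiff}. Our counters are unary, as in Sinz's encoding of
cardinality constraints \cite{sinz}. The modulo totalizer shrinks such
counters by storing a quotient and a remainder \cite{ogawa}. Recovering
a number from an estimate and a residue is also a familiar algorithmic
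device, used for instance in Seidel's shortest path algorithm
\cite{seidel}. Our contribution here is Lemma~\ref{lem:narrow}, which
shows that unit propagation can carry out this recovery without any
loss of pruning.

Bessiere {\it et al.} related CNF decompositions to monotone circuits,
and deduced that domain consistency on \alldiff has no polynomial
decomposition \cite{circuit}. Their translation to circuits loses a
polynomial factor, so we work directly with rules, which may be cyclic.
Theorem~\ref{thm:prefix} is a relative of the cubic lower bounds for
monotone Boolean matrix product \cite{paterson,mehlhorn}. Treating atoms
with many independent derivations as true, as in
Theorem~\ref{thm:free}, follows Razborov's method of approximations
\cite{razborov} and its reformulation by Karchmer \cite{karchmer}.
Recent work has obtained sharp size bounds for encodings of Boolean
cardinality constraints \cite{kucera,krapivin}. The lower bounds there
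are linear in the number of input literals, whereas ours exceed this
number by a polynomial factor.

\section{Conclusions}

A decomposition of \atmost need not link every variable to every
interval. When $N$ is fixed or ranges over $O(\sqrt d)$ consecutive
values, size $O(nd^{3/2})$ suffices for range consistency. This saves a
factor of $\sqrt d$ in both space and time down a branch. When
$K=\Theta(d)$, Theorem~\ref{thm:prefix} shows that such a saving is
possible only if the prefix counts are sometimes left inexact. When $N$
is unrestricted, Theorem~\ref{thm:free} rules out any bound of the form
$O(nd^{3/2-\varepsilon})+d^{O(1)}$, for \nvalue as well as \atmost.

We have not determined the optimal size for BC in either case. For fixed
$N$, it lies between $nd$ and $nd^{3/2}$. For unrestricted $N$ and
$n\ge d^{60}$, it lies between $nd^{3/2}/\log^3n$ and $nd^2$. Our
constructions do not cover \atleast, and we have not tested them in a
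solver. It would be interesting to see whether nogoods over the residue
variables are as useful as nogoods over the pyramid.

\begin{thebibliography}{17}

\bibitem{pachet}
Pachet, F., Roy, P.: Automatic generation of music programs.
In: CP 1999.

\bibitem{beldiceanu}
Beldiceanu, N.: Pruning for the minimum constraint family and for the
number of distinct values constraint family. In: CP 2001.

\bibitem{filtering}
Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Walsh, T.:
Filtering algorithms for the NValue constraint. Constraints 11 (2006).

\bibitem{nvalue}
Bessiere, C., Katsirelos, G., Narodytska, N., Quimper, C.-G., Walsh, T.:
Decomposition of the NValue constraint. arXiv:0909.3273 (2009).

\bibitem{nvaluecp}
Bessiere, C., Katsirelos, G., Narodytska, N., Quimper, C.-G., Walsh, T.:
Decomposition of the NValue constraint. In: CP 2010, 114--128.
arXiv:1007.0603.

\bibitem{lazy}
Ohrimenko, O., Stuckey, P.J., Codish, M.: Propagation via lazy clause
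generation. Constraints 14 (2009).

\bibitem{alldiff}
Bessiere, C., Katsirelos, G., Narodytska, N., Quimper, C.-G., Walsh, T.:
Decompositions of all different, global cardinality and related
constraints. In: IJCAI 2009. arXiv:0905.3755.

\bibitem{sinz}
Sinz, C.: Towards an optimal CNF encoding of Boolean cardinality
constraints. In: CP 2005.

\bibitem{ogawa}
Ogawa, T., Liu, Y., Hasegawa, R., Koshimura, M., Fujita, H.: Modulo
based CNF encoding of cardinality constraints and its application to
MaxSAT solvers. In: ICTAI 2013.

\bibitem{seidel}
Seidel, R.: On the all-pairs-shortest-path problem in unweighted
undirected graphs. Journal of Computer and System Sciences 51 (1995).

\bibitem{circuit}
Bessiere, C., Katsirelos, G., Narodytska, N., Walsh, T.: Circuit
complexity and decompositions of global constraints. In: IJCAI 2009.
arXiv:0905.3757.

\bibitem{paterson}
Paterson, M.S.: Complexity of monotone networks for Boolean matrix
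product. Theoretical Computer Science 1 (1975).

\bibitem{mehlhorn}
Mehlhorn, K., Galil, Z.: Monotone switching circuits and Boolean matrix
product. Computing 16 (1976).

\bibitem{razborov}
Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean
functions. Soviet Mathematics Doklady 31 (1985).

\bibitem{karchmer}
Karchmer, M.: On proving lower bounds for circuit size. In: Structure
in Complexity Theory 1993.

\bibitem{kucera}
Ku\v{c}era, P., Savick\'y, P., Vorel, V.: A lower bound on CNF encodings
of the at-most-one constraint. Theoretical Computer Science 762 (2019).

\bibitem{krapivin}
Krapivin, A., Przybocki, B., Subercaseaux, B.: Near-optimal encodings
of cardinality constraints. In: SAT 2026. arXiv:2603.28954.

\end{thebibliography}

\end{document}
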